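# The Bilevel Programming Problem on Single-Commodity Networks with Affine Costs: Global Solution at Treewidth Two and Hardness at Treewidth Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the exact global solution of the bilevel programming problem (BLPP) whose second level is a single-commodity network equilibrium with strictly increasing affine link costs. The $d$ first level variables enter the tolls and the demands affinely. If the network has $m$ links and treewidth at most two, we show that the equilibrium flow has at most $m^{O(d\log m)}$ affine pieces, on each of which the marginal function is quadratic. For fixed $d$, any convex quadratic first level objective can then be minimized globally in quasi-polynomial time. The order of the exponent is attained on two one-way roads joined by ramps, and under the Exponential Time Hypothesis no algorithm improves it. On planar acyclic networks of treewidth three, with data written in binary, the problem is NP-hard with one origin-destination pair and one first level variable. This holds for fitting the demand to a count on one link, and for choosing the toll on one link so as to minimize total travel time or maximize revenue.

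**Keywords:** bilevel programming; marginal function; network equilibrium; demand adjustment; toll setting; computational complexity.

\* \* \* \* \* \* \* \* \*

## RÉSUMÉ

Nous étudions la résolution exacte du problème bi-niveaux dont le second niveau est un équilibre de réseau à un seul produit, avec des coûts affines strictement croissants. Les variables du premier niveau, en nombre fixé, agissent de façon affine sur les péages et la demande. En largeur arborescente deux, tout objectif quadratique convexe se minimise globalement en temps quasi polynomial, et l'ordre de l'exposant est optimal sous l'hypothèse du temps exponentiel. En largeur trois, pour des données en binaire, le problème est NP-difficile, même sur un réseau planaire avec une seule paire origine-destination et une seule variable.

**Mots-clés:** programmation bi-niveaux; fonction marginale; équilibre de réseau; complexité.

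## 1 Introduction

In a bilevel programming problem (BLPP), a first decision maker selects $x$ knowing that $y$ will be chosen optimally by a second one:

$$
\min F(x,y)\quad s.t.\quad l(x,y)\le 0,\quad y\in\arg\min_{y'}\{f(x,y')\mid g(x,y')\le 0\}.
$$

In transportation the second level is often a network equilibrium, written as a convex program in the manner of Beckmann, McGuire and Winsten (1956). Examples are network design (Marcotte, 1986), the adjustment of origin-destination (O-D) demands to traffic counts (Spiess, 1990; Florian and Chen, 1991) and toll setting.

Chen and Florian (1991) rewrite the BLPP as a single level problem by means of the marginal function of the second level. One of their reasons is that this formulation keeps the structure of a second level such as a network equilibrium. They close with the hope that special classes can be solved globally. This raises the question of which network structures allow an efficient global solution.

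With many first level variables the known answers are largely negative. The linear BLPP is NP-hard (Jeroslow, 1985), and so is continuous network design with affine costs (Gairing, Harks and Klimm, 2017). Hoefer, Olbrich and Skopalik (2008) prove that optimal tolls on a given set of links are NP-hard to compute for affine costs and two commodities, and they give a polynomial algorithm for parallel links. Harks et al. (2015) study this toll problem further.

With one first level variable, Sugishita and Carvalho (2025) show that the BLPP remains NP-complete when the second level is a general linear program. For networks, Zadeh (1973) shows that a minimum cost flow may have exponentially many breakpoints as the demand grows. Disser and Skutella (2018) show that it is NP-hard to decide whether such a flow, in a network with capacities, ever uses a given link. Klimm and Warode (2019) obtain exponentially many breakpoints for equilibria with affine costs by nesting the network of Braess (1968). At the other extreme, flows are monotone in the demand when the network is series-parallel between the origin and the destination (Duffin, 1965; Cominetti, Dose and Scarsini, 2024). Monotonicity is lost already on two roads joined by a ramp. To our knowledge, no subexponential bound was available for two roads joined by many ramps.

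Our purpose is to locate the threshold of NP-hardness, in terms of treewidth, for single-commodity networks with strictly increasing affine costs and a fixed number $d$ of first level variables. On networks of treewidth two we solve the BLPP globally in time $L^{O(d\log L)}$, where $L$ is the input length, for convex quadratic objectives and for toll revenue under fixed demand. Under the Exponential Time Hypothesis (ETH) the order of this exponent is optimal. At treewidth three a single variable gives NP-hardness. For one O-D pair and one variable the results are as follows.

| Network | Demand fitted to one count | Toll on one link |
|---|---|---|
| Treewidth $\le2$ after joining origin and destination | polynomial | polynomial |
| Treewidth $\le 2$ | $L^{\Theta(\log L)}$ under ETH | polynomial |
| Planar, acyclic, treewidth $\le3$ | NP-complete | NP-complete |

The polynomial entries rest on the classical monotonicity and are included for completeness. All lower bounds concern exact solution with data written in binary.

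Several ideas are borrowed. The divide-and-conquer count follows the treatment of parametric shortest paths by Gusfield (1980) and its extensions to several parameters (Gajjar and Radhakrishnan, 2019; Barth, Funke and Proissl, 2022), with trees split as in Brent (1974). The new point here is a polynomial bound for subnetworks whose boundary states form a continuum. The recursion in our quasi-polynomial lower bound resembles those of Carstensen (1983) and Mulmuley and Shah (2001) for shortest paths, and the register programs of Ben-Or and Cleve (1992). Our NP-hardness proof uses nested bridges, and it uses two counters as Disser and Skutella do. Its new feature is that the answer is carried by the O-D cost itself, so that one toll or one count can detect it in a planar network.

Section 2 formulates the problem. Section 3 bounds the number of pieces of the marginal function and gives the algorithm. Section 4 proves the matching lower bounds. Section 5 treats demand adjustment and toll setting at treewidth three, and section 6 lists some remaining questions.

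## 2 Preliminaries and Problem Formulation

Let $G=(V,E)$ be a connected directed graph with $m\ge2$ links. Parallel links are allowed and loops are not. Connectedness, treewidth and planarity refer to the underlying undirected graph. Link $e$ has the cost

$$c_e(y_e)=a_e+b_ey_e,\qquad b_e>0 .$$

The first level variable $x\in\mathbf R^d$, $d\ge1$, determines tolls $\tau_e(x)$ and net demands $h_i(x)$. These are affine in $x$, and $\sum_i h_i(x)\equiv0$. Let $(Ay)_i$ be the inflow minus the outflow at node $i$. The second level problem and its marginal function are

$$
(P_x)\qquad v(x)=\min\Big\{f(x,y)=\sum_{e}\big[(a_e+\tau_e(x))y_e+\tfrac12b_ey_e^2\big]\ \Big|\ Ay=h(x),\ y\ge0\Big\}.
$$

This includes traffic equilibria with one origin or with one destination. When $(P_x)$ is feasible it has a unique solution $y(x)$.

For potentials $p\in\mathbf R^V$ and $e=(i,j)$, put $\pi_e=p_j-p_i$. A feasible flow $y$ equals $y(x)$ if and only if there is $p$ with

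$$
\pi_e\le c_e(y_e)+\tau_e(x),\quad\text{with equality if } y_e>0\qquad(e\in E). \tag{1}
$$

With $[u]_+=\max\{u,0\}$ and $[u]_-=\min\{u,0\}$, this reads $y_e=[\pi_e-a_e-\tau_e(x)]_+/b_e$.

The BLPP in marginal function form is

$$
(P)\qquad \min F(x,y)\quad s.t.\quad l(x,y)\le0,\quad Ay=h(x),\quad y\ge0,\quad f(x,y)=v(x).
$$

We assume throughout that $l$ is affine, and that either $F$ is convex quadratic, or $h$ is constant and $F=-\sum_e\tau_e(x)y_e$. The data are rational, $L$ is their binary length, and logarithms are to base 2. The decision version asks whether a feasible point has objective value at most a given number.

Three special cases have one origin $O$, one destination $D$, a distinguished link $e^*$ and $d=1$.

- **Demand adjustment (DA).** There are no tolls, the demand $x$ ranges over a given interval, and $F=(y_{e^*}-\hat y)^2$ for a given count $\hat y$.
- **Toll for travel time (TT).** The demand is fixed, $x\ge0$ is a toll on $e^*$ alone, and $F=\sum_ey_ec_e(y_e)$.
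- **Toll for revenue (TR).** The setting is that of (TT), with $F=-xy_{e^*}$.

For $S\subseteq E$, let $P_S$ be the polyhedron of triples $(x,y,p)$ such that $Ay=h(x)$, $y\ge0$, the inequalities in (1) hold with equality on $S$, and $y_e=0$ outside $S$. Let $X_S$ be its projection on the $x$-space. A family of sets $S$ is a *cover* if every $x$ for which $(P_x)$ is feasible lies in one of the corresponding $X_S$.

**Proposition 1** *On each $X_S$ the map $y(\cdot)$ is affine and $v(\cdot)$ is quadratic. Given a cover with $N$ members, $(P)$ can be solved in time $N\,L^{O(1)}$. The decision version of $(P)$ is in NP.*

**Proof.** Each point of $P_S$ satisfies (1), so its $y$-component is $y(x)$. Since $P_S$ is convex, the first assertion follows. To solve $(P)$, minimize $F$ over $P_S\cap\{l\le0\}$ for each $S$ in the cover. In the revenue case, (1) gives $F=\sum_ey_ec_e(y_e)-h^Tp$ on $P_S$. Thus each subproblem is a convex quadratic program, which is solvable in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). A set $S$ is a certificate for the decision version. □

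**Proposition 2** *In an acyclic network with one O-D pair, all $a_e$ can be made positive without changing $y(\cdot)$. The total travel time changes by a known constant times the demand.*

**Proof.** Number the nodes in topological order and add $M(j-i)$ to $a_e$ for $e=(i,j)$, with $M>\max_e|a_e|$. All O-D paths gain the same amount. □

The networks constructed in sections 4 and 5 are acyclic, so we allow $a_e$ of either sign there.

## 3 The Pieces of the Marginal Function $v(x)$

We first remove the degeneracy caused by unused links. Add to $G$ any $O(m)$ auxiliary links between its nodes. For $\epsilon>0$, the *regularized system* consists of flow conservation with demands $h(x)$ in the enlarged graph, together with

$$
y_e=\frac{[\pi_e-a_e-\tau_e(x)]_+}{b_e}+\epsilon\pi_e\quad(e\in E),\qquad y_e=\epsilon\pi_e\quad(e\text{ auxiliary}). \tag{2}
$$

Flows may now be negative. The *pattern* of a solution is $\{e\in E\mid\pi_e>a_e+\tau_e(x)\}$.

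**Proposition 3** *One can compute in polynomial time a rational $\epsilon>0$ for which the patterns of all solutions of the regularized system, over all $x\in\mathbf R^d$, form a cover.*

**Proof.** A given $S$ is a pattern if and only if a certain system of linear equations and weak or strict inequalities in $(x,p)$ is feasible. The coefficients are affine in $\epsilon$. By the theorem of the alternative and Cramer's rule, feasibility depends only on the signs of the minors of the augmented matrix. These minors are polynomials in $\epsilon$ whose degrees and coefficient lengths are $L^{O(1)}$, uniformly in $S$. Cauchy's root bound gives $\epsilon_0=2^{-L^{O(1)}}$ such that their signs are constant on $(0,\epsilon_0]$. Hence the family of patterns is the same for all $\epsilon\in(0,\epsilon_0]$.

Let $(P_x)$ be feasible and fix the potential of one node at zero. The equilibrium potentials are the stationary points, hence the minimizers, of the convex function

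$$\Psi(p)=\sum_{e\in E}\frac{[\pi_e-a_e-\tau_e(x)]_+^2}{2b_e}-h(x)^Tp .$$

Let $p^0$ be one of them. The strongly convex function $\Psi+\frac\epsilon2\|\pi\|^2$, with the norm taken over all links, has a minimizer $p^\epsilon$. It solves the regularized system, and comparison with $p^0$ gives $\|\pi^\epsilon\|\le\|\pi^0\|$.

Along some sequence $\epsilon\to0$, therefore, $p^\epsilon$ converges and has a constant pattern $S$. The limit is an equilibrium potential with $\pi_e\ge a_e+\tau_e(x)$ on $S$ and $\pi_e\le a_e+\tau_e(x)$ outside $S$. Thus $x\in X_S$. □

Fix this $\epsilon$, and suppose that $G$ has treewidth at most two. Then $G$ can be completed in polynomial time, by $O(m)$ auxiliary links, to a 2-tree with possibly repeated edges (Wald and Colbourn, 1983). Such a graph is two-terminal series-parallel, with the ends of any edge as terminals (Duffin, 1965). It has a binary decomposition tree whose leaves are the links and whose other nodes are series or parallel compositions.

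Using a spanning tree, choose a signed flow $y^0(x)$, affine in $x$, that meets the demands $h(x)$. Then $z=y-y^0(x)$ is a circulation. Measure $z_e$ and $\pi_e$ in the direction given by the decomposition. For fixed $x$, the link law (2) makes $z_e$ a strictly increasing function of $\pi_e$. Whether $e$ belongs to the pattern depends on the side of a threshold on which $\pi_e$ lies.

For a tree node $\nu$, let $z_\nu$ be the flow through its subnetwork and $\pi_\nu$ the potential difference across it. If $\nu$ has children $\nu'$ and $\nu''$, then

$$
\begin{aligned}
&\text{series:}&& z_\nu=z_{\nu'}=z_{\nu''},&&\pi_\nu=\pi_{\nu'}+\pi_{\nu''},\\
&\text{parallel:}&&\pi_\nu=\pi_{\nu'}=\pi_{\nu''},&& z_\nu=z_{\nu'}+z_{\nu''}.
\end{aligned}\tag{3}
$$

A *full block* consists of a tree node and all its descendants. A *block with a hole* is obtained from a full block by choosing a node $\nu_0$ other than its root and discarding the subnetwork of $\nu_0$. The values $(z_{\nu_0},\pi_{\nu_0})$ remain as free variables.

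A *state* of a block $H$ at $x$ assigns values $(z,\pi)$ to its nodes so that its link laws and its equations (3) hold. No condition is imposed at the root. Let $\Sigma_H(x)$ be the set of patterns of these states, on the links of $H$.

**Proposition 4** *Let $H$ be a block.*

*(i) For every $x$, $|\Sigma_H(x)|\le(m+1)^4$. If $H$ is full, $|\Sigma_H(x)|\le m+1$.*

*(ii) For every set $S$ of links of $E$ in $H$, the set $\{x\mid S\in\Sigma_H(x)\}$ is described by at most $m^4$ weak or strict linear inequalities, computable in polynomial time.*

**Proof.** (i) We use the lemma of Sauer (1972) and Shelah (1972): a family of subsets of an $m$-element set that shatters no $r+1$ elements has at most $\sum_{i\le r}\binom mi$ members. Here a set is *shattered* if all its subsets occur as its intersections with members of the family. If $\Sigma_H(x)$ shatters some links, then any prescribed strict signs of $\delta\pi_e$ on these links occur for the difference $\delta$ of two states at $x$.

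In a full block, all the differences $\delta z_\nu$ and $\delta\pi_\nu$ have one common sign. This is true at a leaf and is preserved by (3). So no two links are shattered, and there are at most $m+1$ patterns.

In a block with a hole, let $\nu_0,\nu_1,\dots,\nu_r$ be the path from the hole to the root. Let $H_j$ be the full block attached at $\nu_j$, and let $\sigma_j$ be the common sign of the differences in $H_j$. Write $\delta z_j,\delta\pi_j$ for the differences at $\nu_j$. If $\nu_j$ is a series node, then

$$\delta z_j=\delta z_{j-1},\qquad \operatorname{sign}\delta z_j=\operatorname{sign}(\delta\pi_j-\delta\pi_{j-1})=\sigma_j .$$

At a parallel node the same holds with $z$ and $\pi$ exchanged. In particular, once $\delta z_j$ and $\delta\pi_j$ are both negative, they remain so up to the root.

Suppose that $\nu_i$ and $\nu_j$ are series nodes with $i<j$, $\sigma_i>0$ and $\sigma_j<0$. Let $n>i$ be the first index with $\delta z_n<0$. Then $n\le j$, the node $\nu_n$ is parallel, and $\delta\pi_n<0$. Hence all later signs are negative. So the sequence $(+,-,+)$ cannot occur along the series nodes.

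It follows that no three links in blocks attached at series nodes are shattered. These links therefore show at most $(m+1)^2$ patterns. The same argument applies to the parallel nodes, and multiplying the two bounds gives (i).

(ii) Replace each link law by the affine law selected by $S$, which has a positive slope. In a full block, by induction, all variables are then affine functions of $x$ and the root value of $\pi$. The root value of $z$ has a positive coefficient on that of $\pi$, so it can serve as the parameter instead. Consequently, in a block with a hole all variables are affine functions of $(x,z_{\nu_0},\pi_{\nu_0})$.

These values form a state with pattern $S$ exactly when at most $m$ threshold inequalities hold. Fourier-Motzkin elimination of at most two variables leaves at most $m^4$ inequalities in $x$. □

We can now prove the main result of this section. It allows a few links that violate the treewidth condition.

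**Theorem 1** *Suppose that deleting $d'\ge0$ given links from $G$ leaves a graph of treewidth at most two. Then a cover with $m^{O((d+d')\log m)}$ members exists, and it can be computed in time $m^{O((d+d')\log m)}L^{O(1)}$.*

**Proof.** Complete the remaining graph as above, and apply Proposition 3 to $G$ with these auxiliary links. In the regularized system, regard the flows on the $d'$ exceptional links as further parameters. They change the demands of the remaining graph affinely. We write $x\in\mathbf R^n$, $n=d+d'$, for the extended parameter.

It suffices to list $\bigcup_x\Sigma_T(x)$, where $T$ is the whole decomposition tree. Combining this list with all subsets of the exceptional links gives a family that contains every pattern of the regularized system, and is therefore a cover.

We split $T$ recursively until only single links remain.

- A full block with $q\ge2$ links has a node whose subnetwork contains between $q/3$ and $2q/3$ links. Split the block there into a full block and a block with a hole.
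- In a block with a hole and $q$ links, choose the first $j$ such that $H_1,\dots,H_j$ contain more than $q/2$ links. Split it into the full block $H_j$ and the blocks with a hole below and above $\nu_j$. The latter two have at most $q/2$ links each, and are dropped if empty.

The resulting hierarchy has height $O(\log m)$ and $m^{O(1)}$ blocks. Each pattern of a block at $x$ is a union of patterns at $x$ of its parts, of which there are at most three.

We work upwards in rounds. After round $r$ we have a partition of $\mathbf R^n$ into convex regions, each given by linear equations and strict inequalities. On each region, $\Sigma_H(\cdot)$ is constant and known for all blocks $H$ of height at most $r$. For $r=0$ one region suffices, since the patterns of a single link do not depend on $x$.

Take a region from round $r$. By Proposition 4(i), each block of height $r+1$ has at most $(m+1)^{12}$ candidate patterns there. By Proposition 4(ii), the occurrence of all candidates, for all these blocks, is decided by the signs of $M=m^{O(1)}$ affine functions of $x$.

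An arrangement of $M$ hyperplanes in $\mathbf R^n$ has at most $(2M+1)^n$ faces. We subdivide the region by these faces, inserting one hyperplane at a time and discarding empty parts by linear programming. On each new region the signs tell which candidates occur.

Each round multiplies the number of regions by $m^{O(n)}$, so the final number is $m^{O(n\log m)}$. Each region has a description of polynomial length and contributes at most $m+1$ patterns of $T$. □

Proposition 1 now gives the algorithm.

**Corollary 1** *Under the hypothesis of Theorem 1, $(P)$ can be solved globally in time $m^{O((d+d')\log m)}L^{O(1)}$. For fixed $d$ and $d'$, it is therefore not NP-hard unless every problem in NP has a quasi-polynomial algorithm.* □

When the first level acts only between two suitable terminals, the classical monotonicity gives more.

**Corollary 2** *(TT) and (TR) are solvable in polynomial time if $G$ has treewidth at most two. So is (DA) if $G$ has treewidth at most two after an edge $OD$ is added.*

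**Proof.** For (DA), take $O$ and $D$ as terminals and $y^0=0$. For the toll problems, take the ends of $e^*$ as terminals, replace $e^*$ in the series-parallel graph by an auxiliary link, and choose $y^0$ constant.

In both cases $z$ is conserved except at the terminals, so (3) holds. No link law in the tree involves $x$. Thus each full block has at most $m+1$ patterns in all. They are listed from the leaves upwards, by testing at most $(m+1)^2$ unions at each node. In the toll problems, take each resulting pattern with and without $e^*$. Propositions 3 and 1 finish the proof. □

## 4 Matching Lower Bounds for Corridor Networks

A *corridor* consists of two directed roads $O,1,\dots,r,D$ and $O,1',\dots,r',D$, with one ramp between $j$ and $j'$ for each $j$, directed either way. It is acyclic and outerplanar, so its treewidth is at most two. In this section $x\in X=[1,2]^d$, the demand is $x_1$, and each toll is a nonnegative combination of the rates $x_2,\dots,x_d$. For $d=1$ there are no tolls.

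We show that a corridor can execute a simple kind of program. A *program* acts on one real register $u$ by instructions of two types:

- $u\leftarrow u+\ell(x)$, where $\ell$ is affine;
- $u\leftarrow g(u)$, where $g$ is an increasing piecewise linear bijection of $\mathbf R$.

The data are rational. The *length* of a program is its number of instructions plus its number of kinks. Its *output* $u(x)$ is the final value of the register when the initial value is $0$.

**Proposition 5** *From a program one can construct in polynomial time a corridor, a ramp $e^*$ and a rational $\eta>0$ such that $y_{e^*}(x)=\eta\,[u(x)]_+$ for all $x\in X$. The number of links is linear in the length of the program.*

**Proof.** Removing kinks from right to left writes each $g$ as an increasing affine map followed by maps with one kink. Up to increasing affine maps, a map with one kink has the form

$$\rho(u)=u-\kappa[u]_\sigma,\qquad 0<\kappa<1,\quad\sigma\in\{+,-\}.$$

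Positive factors commute with $\rho$ and can be moved to the end of the program. So the output is a positive multiple of $u_n$, where $u_1$ is affine in $x$ and

$$u_{i+1}=\rho_i(u_i)+\ell_i(x)\qquad(1\le i<n).$$

Put $\kappa_n=\frac12$ and $\sigma_n=+$. We write $\equiv$ for equality up to an affine function of $x$.

The corridor has $2n$ ramps. Let $s_j$ be the signed flow from $j$ to $j'$, let $q_j=p_{j'}-p_j$, and put $q_0=q_{2n+1}=0$. We prescribe

$$
\begin{aligned}
q_{2i-1}&=2^{-i}(1+\kappa_i)u_i,& s_{2i-1}&=2^{-i}[u_i]_{-\sigma_i},\\
q_{2i}&=2^{-i}\rho_i(u_i),& s_{2i}&=2^{-i}(1+\kappa_i)[u_i]_{\sigma_i}.
\end{aligned}\tag{4}
$$

For a ramp with cost $by$, condition (1) reads $s_j=[q_j]_+/b$ if it points to $j'$, and $s_j=[q_j]_-/b$ if it points to $j$. Direct the ramps according to the signs in (4). Then (1) holds with $b=1+\kappa_i$ on ramp $2i-1$ and $b=(1-\kappa_i)/(1+\kappa_i)$ on ramp $2i$.

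Section $j$, for $0\le j\le2n$, consists of the two road links between positions $j$ and $j+1$. Let it carry $x_1/2+w_j$ on the first road and $x_1/2-w_j$ on the second, where $w_0=u_1$ and $w_j=w_{j-1}-s_j$. Flow is then conserved. By induction,

$$w_{2i-2}\equiv2^{1-i}u_i,\qquad w_{2i-1}\equiv2^{-i}(u_i+[u_i]_{\sigma_i}),\qquad w_{2i}\equiv2^{-i}\rho_i(u_i).$$

Comparison with (4) gives $q_j-q_{j+1}\equiv R_jw_j$, with the positive constants

$$R_0=R_{2n}=1,\qquad R_{2i-1}=\kappa_i,\qquad R_{2i}=\tfrac12(1-\kappa_{i+1})\quad(1\le i<n).$$

Write

$$q_j-q_{j+1}=R_jw_j+\alpha_jx_1+\beta_j(x_2,\dots,x_d),\tag{5}$$

with $\beta_j$ affine. In section $j$, give the first road the slope $R_j/2+\alpha_j$ and the second road the slope $R_j/2-\alpha_j$. Charge the terms of $\beta_j$ with positive coefficients to the first road, and the others, with sign reversed, to the second. The cost of the first link minus that of the second, tolls included, is then the right side of (5). Define $p$ by summing costs along the first road, and put $p_{j'}=p_j+q_j$. Condition (1) now holds with equality on both roads.

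Finally, multiplying $u_1$ and all $\ell_i$ by a positive number multiplies every $u_i$, $w_j$ and $\alpha_j$ by that number and leaves $R_j$ unchanged. Since $|u_{i+1}|\le|u_i|+|\ell_i|$, a multiplier of polynomial length achieves $|\alpha_j|<R_j/2$ and $|w_j|<\frac12$ on $X$. All slopes and road flows are then positive, so the flow is $y(x)$. Take for $e^*$ the ramp $2n$. □

Next we read digits from $x$. Fix an integer $Q\ge2$, and let $\xi=x_s-1$ for some coordinate $s$. Put $r_0=\xi$. We say that $\xi$ *has $i$ digits* if there are $t_1,\dots,t_i\in\{0,\dots,Q-1\}$ with

$$r_j=2Qr_{j-1}-2t_j\in[0,1]\qquad(1\le j\le i).\tag{6}$$

The digits are unique. The numbers with $k$ digits form $Q^k$ disjoint closed intervals, one for each string of digits.

**Proposition 6** *Let $i\ge0$, $B\ge1$ and $|c|\le B$, with $B$ and $c$ rational. One can construct a program of length $O(2^iQ)$ that replaces $u$ by $u+cr_i$ whenever $\xi$ has $i$ digits and $|u|\le B$. Its numbers have length polynomial in $i\log Q$ and the lengths of $B$ and $c$.*

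**Proof.** For $i=0$ one instruction suffices. For $i\ge1$ put $K=5B$ and proceed in three steps.

First add $2QKr_{i-1}=K(2t_i+r_i)$. The register now lies in $I_{t_i}$, where $I_t=[2Kt-B,\,2Kt+K+B]$.

Next apply a map $g$ with $g(u)=u-2ct$ on $I_t$ for $0\le t<Q$. Consecutive intervals are separated by gaps of length $3B>2|c|$. So $g$ can be taken to be an increasing piecewise linear bijection with at most $2Q$ kinks.

Last add $2Q(c-K)r_{i-1}$. The net change is $2Qcr_{i-1}-2ct_i=cr_i$.

In the first and last steps the register and the coefficient are at most $20QB$ in absolute value. These steps are therefore provided by the case $i-1$, with the bound $20QB$. The lengths satisfy $n_i\le2n_{i-1}+2Q+1$. □

These programs may behave arbitrarily when $\xi$ lacks the required digits. The next proposition makes that harmless. A *test* is a pair $(\Phi,Z)$, where $\Phi$ is a program and $Z$ is a nonempty finite union of compact intervals, possibly points, with rational ends. A point $x$ *passes* the test if the output of $\Phi$ at $x$ lies in $Z$.

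**Proposition 7** *For any list of tests one can construct a program whose output is at most $1$ for every $x$, and equals $1$ exactly when $x$ passes all the tests. Its length is linear in the total length of the programs plus the total number of intervals.*

**Proof.** For fixed $x$, a program $\Phi$ acts on the register as an increasing bijection $\Phi_x$. Inverting the instructions in reverse order gives a program for $\Phi_x^{-1}$.

The map $g_Z(u)=u-\frac12\operatorname{dist}(u,Z)$ is an increasing piecewise linear bijection. It satisfies $g_Z(u)\le u$, with equality exactly on $Z$. Hence $\Phi_x^{-1}\circ g_Z\circ\Phi_x$ never increases the register, and it fixes $0$ exactly when $x$ passes the test. Run these programs one after another, and then add $1$. □

The ETH (Impagliazzo and Paturi, 2001) asserts that, for some $c_0>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{c_0N})$.

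**Theorem 2** *Fix $d\ge1$, and consider $(P)$ on corridors, with $x\in[1,2]^d$ and $F=(y_{e^*}-\hat y)^2$. For $d=1$ this is a case of (DA).*

*(i) There are instances with arbitrarily large $m$ in which at least $m^{(d\log m)/9}$ convex sets, with $y(\cdot)$ affine on each, are needed to cover $X$.*

*(ii) Under ETH there is $c>0$, independent of $d$, such that no algorithm decides in time $O(L^{cd\log L})$ whether the optimal value is zero.*

**Proof.** Let $k\ge1$ and $Q=2^k$. For every coordinate $s$ and every $1\le i\le k$, form a test from the program that adds $r_{i-1}$ and the set

$$Z=\bigcup_{0\le t<Q}\Big[\frac{2t}{2Q},\frac{2t+1}{2Q}\Big].$$

By induction on $i$, these tests are all passed exactly when every $x_s-1$ has $k$ digits.

(i) Apply Propositions 7 and 5 to these tests. The corridor has $m=O(dk4^k)$ links, so $\log m\le3k$ for large $k$. The set $\{x\in X\mid y_{e^*}(x)=\eta\}$ consists of $2^{dk^2}$ disjoint closed boxes. A convex set on which $y(\cdot)$ is affine meets at most one of them, since otherwise $y_{e^*}=\eta$ on a segment joining two boxes. Finally $2^{dk^2}\ge m^{(d\log m)/9}$.

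(ii) Take a 3-SAT formula with $N\ge d$ variables and $O(N^3)$ clauses. Let $k=\lceil\sqrt{N/d}\,\rceil$, so that $N\le dk^2\le4N$. Identify the Boolean variables with distinct bits of the $dk$ digits.

A clause depends on three digits $t,t',t''$, not necessarily distinct. By (6), $t_i=Qr_{i-1}-r_i/2$. So six uses of Proposition 6, with $B=6Q^3$, give a program with output $t+Qt'+Q^2t''$ whenever all the digits exist. Add a test with this program, taking for $Z$ the set of the at most $Q^3$ values that satisfy the clause.

Some $x\in X$ passes all the tests if and only if the formula is satisfiable. By Propositions 7 and 5, with $\hat y=\eta$, this happens if and only if the optimal value is zero.

The construction takes time polynomial in $d$, $N$ and $2^k$. Hence $L\le2^{Ck}$ for an absolute constant $C$, once $N$ is large in terms of $d$. An algorithm as in the statement would decide 3-SAT in time $2^{O(\sqrt N)}+O(2^{4cC^2N})$. This contradicts ETH when $c<c_0/(4C^2)$. □

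## 5 Special BLPPs on Networks of Treewidth Three

We now show that (DA), (TT) and (TR) are NP-complete at the next value of the treewidth.

### 5.1 Bridge Networks

The *bridge composition* of five two-terminal networks places them on the links $OI$, $OJ$, $ID$, $JD$ and $IJ$ of the Braess network. Let $\mathcal B$ be the class generated from a single link by series, parallel and bridge compositions.

Its members are acyclic, and each of their links lies on an O-D path. With an edge $OD$ added, they arise from triangles, multiple edges and copies of $K_4$ by gluing along edges and deleting edges. They are therefore planar and have treewidth at most three.

The *O-D cost* of a network at a positive demand is $p_D-p_O$ in (1). It can be shifted by any constant, by adding that constant to the links leaving $O$.

**Proposition 8** *Let $Y>0$, and let $g$ be a continuous, strictly increasing, piecewise linear function on $[Y,2Y]$ with rational data and at most four kinks. One can construct in polynomial time a network in $\mathcal B$, with $O(1)$ links of strictly increasing affine cost, whose O-D cost is $g(y)$ for every demand $y\in[Y,2Y]$.*

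**Proof.** We use induction on the number of kinks. If there is none, one link suffices. Otherwise let $\theta$ be the last kink, with slope $s_-$ on its left and $s_+$ on its right.

If $s_+<s_-$, realize the function obtained by continuing $g$ beyond $\theta$ with slope $s_-$. Put in parallel a link with $a=g(\theta)$ and $1/b=1/s_+-1/s_-$. This link is used only for $y>\theta$, and the O-D cost then has slope $s_+$.

If $s_+>s_-$, let $0<\delta<1$. Consider the Braess network with cost $y$ on $OI$ and $JD$, cost $\delta y+(1-\delta)\theta/2$ on $OJ$ and $ID$, and cost $\delta y$ on $IJ$. For a demand $y\ge\theta/2$, condition (1) holds with the flow

$$z=\frac{1-\delta}{1+3\delta}[\theta-y]_+$$

on $IJ$, the flow $(y+z)/2$ on $OI$ and $JD$, and the flow $(y-z)/2$ on $OJ$ and $ID$. The O-D cost has slope $\delta(3+\delta)/(1+3\delta)$ before $\theta$ and slope $(1+\delta)/2$ after it.

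Scale all costs so that the jump in slope is $s_+-s_-$. For a small $\delta$ of polynomial length, the scaled slope before $\theta$ is below every slope of $g$. Subtracting this O-D cost from $g$ leaves a strictly increasing function with one kink fewer. Realize that function and put the two networks in series. □

It is convenient to work first with deviations from a large background flow. A *circuit* is a network in $\mathcal B$ in which flows $z_e$ may have either sign and obey laws $\pi_e=g_e(z_e)$. Each $g_e$ is an increasing piecewise linear bijection of $\mathbf R$ with $g_e(0)=0$ and at most four kinks.

For each total flow $\xi\in\mathbf R$ there is a unique solution, namely the minimizer of the strongly convex function $\sum_e\int_0^{z_e}g_e$. The *characteristic* $\xi\mapsto p_D-p_O$ is continuous and strictly increasing. Since $z_e$ has the sign of $\pi_e$, the flow contains no cycle, and so

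$$|z_e|\le|\xi|.\tag{7}$$

**Proposition 9** *Let $\sigma\in\{1,-1\}$. Let $w_1,\dots,w_n$ be integers with $w_1\ge24$ and $w_j\ge4(w_1+\dots+w_{j-1})$, and let $Z_n$ be the set of their subset sums. One can construct in polynomial time a circuit with $O(n)$ links and characteristic $\xi+\sigma\Gamma_n(\xi)$, where $\Gamma_n=0$ on $Z_n$ and*

$$2^{-8n-1}\min\{1,\operatorname{dist}(\xi,Z_n)\}\le\Gamma_n(\xi)\le1\qquad(\xi\in\mathbf R).\tag{8}$$

**Proof.** For $n=0$ we have $Z_0=\{0\}$, and one link with $\Gamma_0(\xi)=\frac12\min\{1,|\xi|\}$ suffices.

Let $n\ge1$ and $w=w_n$. Put $\psi(\xi)=\xi$ for $\xi\le w/3$ and $\psi(\xi)=\xi-w$ for $\xi\ge2w/3$, and interpolate linearly in between. Then $\varphi=\psi/4$ has the slopes $\frac14,-\frac12,\frac14$. Hence the equations

$$
g_+\Big(\frac{\xi+\varphi(\xi)}2\Big)=\frac\xi2-\frac{\varphi(\xi)}8,\qquad
g_-\Big(\frac{\xi-\varphi(\xi)}2\Big)=\frac\xi2+\frac{\varphi(\xi)}8\tag{9}
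$$

define increasing bijections $g_\pm$ with two kinks and $g_\pm(0)=0$. Their outer slopes are $3/4$ and $17/12$ respectively.

Form a bridge with $g_+$ on $OI$ and $JD$, and $g_-$ on $OJ$ and $ID$. On $IJ$ place the circuit for $n-1$, with every law $g_e(z)$ replaced by $g_e(4z)/16$. The solution has the flow $z$ on $IJ$ and the flows $(\xi\pm z)/2$ on the links with laws $g_\pm$, where $z$ is the unique root of

$$
g_-\Big(\frac{\xi-z}2\Big)-g_+\Big(\frac{\xi+z}2\Big)=\frac z4+\sigma\omega,\qquad\omega=\frac{\Gamma_{n-1}(4z)}{16}.\tag{10}
$$

The characteristic of the bridge is $g_+((\xi+z)/2)+g_-((\xi-z)/2)$.

Put $\Delta=z-\varphi(\xi)$. Let $\alpha,\beta>0$ be the secant slopes of $g_+$ and $g_-$ between their arguments in (9) and (10), or their right derivatives if $\Delta=0$. Subtraction gives

$$\Delta=-\frac{2\sigma\omega}{\alpha+\beta+1/2},\qquad\text{so that}\qquad|\Delta|\le4\omega\le\tfrac14 .$$

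The characteristic of the bridge therefore equals

$$\xi+\sigma\theta\omega,\qquad\theta=\frac{\beta-\alpha}{\alpha+\beta+1/2}\in(-1,1).$$

Let $U=\mathbf R\setminus(w/4,3w/4)$ and $\chi(\xi)=\frac12\min\{1,\operatorname{dist}(\xi,U)\}$. Add in series a link with the law $\xi+\sigma\chi(\xi)$, and then halve all the laws. The resulting characteristic is $\xi+\sigma\Gamma_n(\xi)$, with

$$\Gamma_n=\tfrac12(\chi+\theta\omega)\le1 .$$

We have $Z_n=Z_{n-1}\cup(w+Z_{n-1})\subset U$ and $\psi(Z_n)=Z_{n-1}$. For $\xi\in Z_n$, the value $z=\varphi(\xi)$ therefore solves (10) with $\omega=0$, and $\Gamma_n(\xi)=0$.

It remains to prove the lower bound in (8). If $\operatorname{dist}(\xi,U)>1$, then $\Gamma_n\ge\frac12(\frac12-\frac1{16})>\frac18$.

Otherwise, since $w\ge24$, the point $\xi$ is at distance at least $1$ from $[w/3,2w/3]$. The arguments in (9) then lie in outer pieces of $g_\pm$, at distance at least $3/8$ from the kinks. Those in (10) differ from them by at most $1/8$. Thus $\alpha=3/4$, $\beta=17/12$ and $\theta=1/4$, which gives $\Gamma_n\ge\omega/8$.

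In this case $\psi(\xi)$ is $\xi$ or $\xi-w$, so $\operatorname{dist}(\psi(\xi),Z_{n-1})\ge\operatorname{dist}(\xi,Z_n)$. Put $\mu=\min\{1,\operatorname{dist}(\xi,Z_n)\}$ and $\gamma'=2^{-8(n-1)-1}$. Since $4z=\psi(\xi)+4\Delta$, the induction hypothesis gives

$$16\omega\ge\gamma'(\mu-4|\Delta|)\ge\gamma'\mu-16\omega .$$

Hence $\Gamma_n\ge\omega/8\ge\gamma'\mu/256$, as required. □

We reduce from the NP-complete problem SUBSET SUM: given positive integers $s_1,\dots,s_n$ and $T\le\sum_js_j$, is $T$ the sum of some of the $s_j$?

**Proposition 10** *From an instance of SUBSET SUM and $\sigma\in\{1,-1\}$ one can construct in polynomial time a network $N_\sigma\in\mathcal B$ with strictly increasing affine costs, and rationals*

$$0<\gamma<1,\qquad W_0\ge1,\qquad W=8W_0^2/\gamma,\qquad Y\ge6W,$$

*with the following properties. For $|\xi|\le W$, the O-D cost at the demand $Y+\xi$ is a continuous increasing function $\xi+\sigma\Gamma(\xi)$, with $0\le\Gamma\le1$. If the answer is yes, $\Gamma$ has a zero in $[0,W_0]$. If the answer is no, $\Gamma\ge\gamma$ throughout.*

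**Proof.** Let $M=3\sum_js_j$. Apply Proposition 9 to the weights $w'_j=8^jM+s_j$ and to the weights $w''_j=8^jM$. We obtain two circuits, with sets $Z',Z''$ and functions $\Gamma',\Gamma''$. Put

$$\Gamma(\xi)=\tfrac12\big(\Gamma'(\xi)+\Gamma''(\xi-T)\big),\qquad W_0=\sum_jw'_j,\qquad\gamma=2^{-8n-2}.$$

If the answer is yes, the same subset gives a common point of $Z'$ and $T+Z''$, which is a zero of $\Gamma$ in $[0,W_0]$. If the answer is no, reduction modulo $M$ shows that these two sets of integers are disjoint. The distances from $\xi$ to them then add up to at least $1$, and (8) gives $\Gamma\ge\gamma$.

Let $r$ bound the number of links in each circuit, and put $Y=6rW$. Averaging one O-D path through each link gives a unit flow that is at least $1/r$ on every link. Scale this flow to the value $Y$ in the first circuit and to $Y+T$ in the second. The resulting background flows satisfy $Y_e\ge6W$.

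At the demand $Y+\xi$ with $|\xi|\le W$, the total deviations in the two circuits are $\xi$ and $\xi-T$. By (7), $|z_e|\le2W$, so $Y_e+z_e\in[2Y_e/3,\,4Y_e/3]$. By Proposition 8, replace each link by an affine network with O-D cost $g_e(\cdot-Y_e)$ on that interval. The potentials of these networks fit those of the circuit at their terminals, so the combined flow satisfies (1).

Put the two resulting networks in series, add $T$ to the O-D cost, and halve all costs. This is $N_\sigma$. □

### 5.2 The Demand Adjustment Problem

**Theorem 3** *The decision version of (DA) is NP-complete on planar acyclic networks of treewidth at most three with all $a_e,b_e>0$. It is NP-complete even to decide whether some demand in the interval reproduces the single count exactly.*

**Proof.** By Propositions 1 and 2, it suffices to prove hardness in $\mathcal B$ with $a_e$ of either sign. Form a bridge with $N_1$ on $OI$. Give $OJ$, $ID$ and $e^*=IJ$ the cost $y-Y/2$, and give $JD$ the cost $y-Y$.

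For $\xi\in[-1,W_0]$, writing $\Gamma=\Gamma(\xi)$, consider the flows

$$
y_{OI}=Y+\xi,\quad y_{OJ}=\frac Y2+\xi+\frac{3\Gamma}4,\quad y_{IJ}=\frac Y2-\frac\Gamma4,\quad y_{ID}=\frac Y2+\xi+\frac\Gamma4,\quad y_{JD}=Y+\xi+\frac\Gamma2 .
$$

They are positive and conserved. They satisfy (1) with

$$p_O=0,\qquad p_I=\xi+\Gamma,\qquad p_J=\xi+\tfrac34\Gamma,\qquad p_D=2\xi+\tfrac54\Gamma .$$

So they form the equilibrium for the demand $x=3Y/2+2\xi+3\Gamma/4$.

Let $x$ range over $[3Y/2,\,3Y/2+2W_0]$. By continuity, every such demand arises from some $\xi\in[-1,W_0]$. Conversely, a zero of $\Gamma$ in $[0,W_0]$ gives a demand in this interval. Hence the count $\hat y=Y/2$ is reproduced if and only if the SUBSET SUM answer is yes. □

### 5.3 The Single Toll Problem

**Theorem 4** *The decision versions of (TT) and (TR) are NP-complete on planar acyclic networks of treewidth at most three with all $a_e,b_e>0$.*

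**Proof.** As before, it suffices to prove hardness in $\mathcal B$ with $a_e$ of either sign. Put the tolled link $e^*$ in parallel with $N_\sigma$, and let the demand be $Y+W$. When $N_\sigma$ carries $Y+\xi$, the link $e^*$ carries $W-\xi$.

*Travel time.* Take $\sigma=1$ and $c_{e^*}(y)=b(y-W)$, where $b=Y/W$. For $|\xi|\le W$ this split is the equilibrium for the toll

$$x=(1+b)\xi+\Gamma(\xi).$$

The right side is continuous and increasing. It is negative at $-1$ and nonnegative at $0$. Tolls above its value at $W$ leave $e^*$ unused, so that $\xi=W$. Thus the tolls $x\ge0$ produce exactly an interval $[\xi_0,W]$ of values $\xi$, with $-1<\xi_0\le0$. The total travel time is

$$(Y+\xi)(\xi+\Gamma(\xi))-b\xi(W-\xi)=(1+b)\xi^2+(Y+\xi)\Gamma(\xi).$$

If the answer is yes, its minimum is at most $2bW_0^2$. If the answer is no, it is everywhere at least $Y\gamma/2=4bW_0^2$.

*Revenue.* Take $\sigma=-1$ and $c_{e^*}(y)=y-3W$. The toll is now

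$$x=2(W+\xi)-\Gamma(\xi).$$

The right side is continuous and increasing. It is nonpositive at $-W$ and positive at $0$. So the tolls $x\ge0$ produce an interval $[\xi_0,W]$ with $-W\le\xi_0<0$. The revenue is

$$2W^2-2\xi^2-(W-\xi)\Gamma(\xi).$$

If the answer is yes, it reaches at least $2W^2-2W_0^2$. If the answer is no, it stays below that value. This is clear for $|\xi|>W_0$, and for $|\xi|\le W_0$ we have $(W-\xi)\Gamma(\xi)\ge W\gamma/2=4W_0^2$. □

## 6 Conclusion

For single-commodity equilibria with strictly increasing affine costs and a fixed number of first level variables, the network structure does help in solving the BLPP globally. At treewidth two all the pieces of the marginal function can be listed in quasi-polynomial time. Under ETH, no other method has a worst-case exponent of smaller order. At treewidth three, one unknown demand or one toll makes the problem NP-complete, even on planar networks.

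Three questions remain. The lower bounds use numbers of high precision, so they do not settle whether the planar problems of section 5 are strongly NP-hard, and they do not exclude good additive approximations. Theorem 1 does not cover general O-D matrices with several origins and several destinations. Finally, section 5 nests bridges to an unbounded depth, and we do not know whether Theorem 1 extends to planar corridors with any fixed number of parallel roads.
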